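# A Single Langevin Chain Explores Deeply When Its Replay Buffer Is Long

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin temporal-difference methods keep one parameter vector, act greedily, and add isotropic Gaussian noise to every update. Existing regret bounds for Langevin sampling in reinforcement learning run the sampler close to equilibrium before using a sample. They do not cover the persistent chain used in practice, whose noise determines its own data. We analyze that chain in finite episodic Markov decision processes, with one gradient step per episode. Its ability to explore depends on the product $R\epsilon$ of the buffer length and the step size. If $R\epsilon$ exceeds a polynomial in the size of the problem and the prior is polynomially wide, the chain explores every such process efficiently. With a growing buffer its regret is $\mathrm{poly}(S,A,H)\sqrt K$, up to logarithms. If $R\epsilon$ is below an inverse polynomial, then for every large pseudo-population size the chain can miss the reward of an $H$-state problem for $\exp(H^{1/4})$ episodes. Neither result assumes that the drift is a gradient or that the data cover the state space.

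## 1 Introduction

A reinforcement learning (RL) agent must sometimes take a long sequence of unrewarded actions before it learns anything useful. Guarantees for such *deep exploration* usually rely on counts, bonuses, ensembles, or a fresh posterior sample in each episode. Langevin temporal-difference (TD) methods dispense with all of these. The agent acts greedily and updates its parameters by

$$\theta_{k+1}=(1-\epsilon_k)\theta_k+\epsilon_k\mathcal N_kG_k+\sigma\sqrt{2\epsilon_k}\,\xi_k,\qquad \xi_k\sim N(0,I). \tag{1}$$

Here $G_k$ is a TD direction computed from the last $R$ episodes, $\sigma^2$ is the prior variance, and $\mathcal N_k$ is the pseudo-population size of Shih & Liang (2024).

Dwaracherla & Van Roy (2020) asked whether an incremental agent with a single point estimate can explore deeply, and gave experimental evidence that a Langevin agent does. Shih & Liang (2024) proposed samplers of this kind for tracking values and their uncertainty while the policy changes. Their convergence theory assumes that the policy-dependent drift is a gradient, and it treats the buffer as a bias that vanishes as $R\epsilon_k\to0$. It leaves open whether the chain finds a good policy in a reasonable time.

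We answer this question for tabular Q-functions.

1. **Short buffers fail (Theorem 1).** When $R\epsilon$ and $1/\mathcal N$ are small, the regret on a simple chain stays linear for $\exp(H^{1/4})$ episodes. This includes the on-policy case $R=1$.
2. **Long buffers succeed (Theorem 2).** When $R\epsilon$ and $\sigma$ are polynomially large, one step of (1) per episode suffices in every finite episodic problem. Suitable schedules give regret of order $\sqrt K$ with full gradients, and $K^{3/4}$ with one replayed episode per step.

The main difficulty is feedback. An overestimated action is played and corrected, while an underestimated one is left alone. The current parameter is therefore not a symmetric perturbation of an estimate, which is the property that analyses of randomized exploration normally use. In addition, each layer of the table lags behind a moving target. We control the lag by a maximum principle for the speed of the chain. We recover optimism by comparing the chain with a Gaussian process on stretches where the buffer barely changes.

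**Related Works.** Randomized least-squares value iteration draws fresh noise and replans in each episode (Osband et al., 2019; Russo, 2019). A refinement is nearly minimax optimal (Xiong et al., 2022). Ishfaq et al. (2024a,b) prove $\sqrt K$ regret for Langevin versions in linear MDPs, using inner loops that make the sampling error small. In Ishfaq et al. (2024a) the number of inner steps scales with the condition number of the Gram matrix, which can be of order $k$ in episode $k$. These works cover more general models or have better polynomial factors than we obtain. To our knowledge, none covers one persistent chain with one step per episode.

Mazumdar et al. (2020) analyze Langevin Thompson sampling for bandits. The incremental methods of Jin et al. (2018) and Tiapkin et al. (2023) use counts, together with bonuses or ensembles. Liu et al. (2023) explore from on-policy data with explicit bonuses, so Theorem 1 is specific to noise-driven exploration. We borrow optimism with constant probability from Agrawal & Goyal (2013) and Russo (2019). The observation that counts rarely change by a fixed factor is familiar from Jaksch et al. (2010).

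## 2 Background

### 2.1 Markov Decision Process

The $S$ states are divided into $H$ nonempty layers, and the first layer is the initial state $s_1$. There are $A$ actions. An *entry* is a pair $x=(s,a)$. Playing an entry of layer $h$ gives a random reward $r\in[-1,1]$ and a next state $s'$, which is either in layer $h+1$ or terminal.

For a table $\theta\in\mathbb R^{SA}$, put

$$V_\theta(s)=\max_a\theta(s,a),\qquad (\mathcal T\theta)(x)=\mathbb E[r+V_\theta(s')\mid x],$$

with $V_\theta=0$ at termination. Let $V^\pi$ be the value of policy $\pi$ at $s_1$, and let $\mu^\pi(x)$ be the probability that $\pi$ visits $x$. The optimal value function is $V^*(\cdot)$, and $V^*=V^*(s_1)$. Telescoping along an episode gives

$$V_\theta(s_1)-V^\pi\ \ge\ \sum_x\mu^\pi(x)\,(\theta-\mathcal T\theta)(x), \tag{2}$$

with equality if $\pi$ is greedy for $\theta$.

### 2.2 Langevin Temporal Difference Algorithms

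For an episode $z=(x_h,r_h,s_{h+1})_h$, the TD direction is

$$G(\theta,z)=\sum_h\big(r_h+V_\theta(s_{h+1})-\theta(x_h)\big)\mathbf e_{x_h}.$$

With this direction, (1) is stochastic gradient Langevin dynamics (Welling & Teh, 2011) with prior $N(0,\sigma^2I)$. After rescaling the step size, it is the SGLD sampler of Shih & Liang (2024), in the semi-gradient form they use for control. The observation variance is absorbed into $\mathcal N_k$. An entry absent from the buffer relaxes to the prior in about $1/\epsilon$ episodes. Thus $R\epsilon$ is the buffer length measured in relaxation times.

## 3 Single-Chain Langevin Temporal Difference Algorithm

### 3.1 The Algorithm

> **Algorithm 1.** Draw $\theta_1\sim N(0,\sigma^2I)$. For $k=1,2,\dots$:
>
> **Sampling.** Play one episode with the policy $\pi_k$ that is greedy for $\theta_k$, breaking ties by a fixed rule. Add it to the buffer $\mathcal B_k$, which holds the last $R_k=\min\{k,R\}$ episodes.
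>
> **Gradient.** Let $G_k$ be the average of $G(\theta_k,z)$ over $\mathcal B_k$ (the *full gradient*), or over $n_k$ episodes drawn independently and uniformly from $\mathcal B_k$.
>
> **Update.** Apply (1) once.

All entries share the same step size and noise level. We write $V_k=V_{\theta_k}(s_1)$ and $\mathrm{Reg}(K)=\sum_{k\le K}(V^*-V^{\pi_k})$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_\star$ is a sufficiently large absolute constant.

### 3.2 Exploration Theory

#### 3.2.1 The on-policy setting and short buffers

The hard instance is the familiar combination lock. It has states $s_1,\dots,s_H$ and actions *stop* and *go*. Stop ends the episode with reward 0. Go moves from $s_h$ to $s_{h+1}$, and ends the episode at $s_H$. Its reward is $-\frac12\min\{1,\sigma\}$ at $s_1$, is $1$ at $s_H$, and is $0$ elsewhere. Hence $V^*\ge1/2$, while every deterministic policy that stops has value at most 0.

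**Theorem 1.** *Let $H\ge C_\star$ and $\sigma>0$. Run Algorithm 1 on the lock with full gradients and constant parameters satisfying $\epsilon\mathcal N\le1/2$ and*

$$R\epsilon+1/\mathcal N\le\big(H\max\{1,\sigma\}\big)^{-C_\star}.$$

*With probability at least $2/5$, the state $s_H$ is not reached in the first $\exp(H^{1/4})$ episodes. On this event $\mathrm{Reg}(K)\ge K/2$ for all $K\le\exp(H^{1/4})$.*

**Remark 1.** Opening the gates one after another takes order $H$ relaxation times. The proof shows that the agent abandons the lock before then, for long enough that the table forgets its progress. Increasing $\mathcal N$ or decreasing $\epsilon$ does not help.

#### 3.2.2 Long replay buffers

**Theorem 2.** *Fix $K\ge1$ and $\delta\in(0,1)$, and put $L=\log(8SAK/\delta)$. Choose*

$$\sigma\ge C_\star\sqrt{SH^3L},\qquad w\ge C_\star S^2H^2L^3,\qquad 0<\bar\epsilon\le\alpha\le\tfrac12,\qquad w/\bar\epsilon\le R\le\infty.$$

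*Run Algorithm 1 with $\epsilon_k=\min\{\bar\epsilon,w/R_k\}$ and $\mathcal N_k=\alpha/\epsilon_k$. Use full gradients or batches of size $n_k\ge C_\star H^2L\epsilon_k\mathcal N_k^2$. Put $\Xi=SA(HL)^{3/2}\sigma\sqrt{w/\alpha}$. For every MDP of Section 2.1, the following hold with probability at least $1-\delta$.*

*(i) The regret and the tracking error satisfy*

$$\mathrm{Reg}(K)+\sum_{k\le K}|V_k-V^*|\le \frac{CHw}{\bar\epsilon}+C\,\Xi\Big(\sqrt K+\frac K{\sqrt R}\Big).$$

*(ii) For every $k$ with $2w/\bar\epsilon\le k\le K$, we have $V_k\ge V^*-C\Xi/\sqrt{R_k}$. Moreover, $V_j\ge V^*$ for at least one third of the episodes $j\in I_k:=(k-R_k/2,\,k]$.*

**Corollary 1.** *Each of the following holds with probability at least $1-\delta$. In (a) and (b), take $R=\infty$ and the smallest admissible $\sigma$ and $w$.*

*(a) Full gradients and $\alpha=\bar\epsilon=1/2$ give $\mathrm{Reg}(K)=\tilde O(S^{5/2}AH^4\sqrt K)$.*

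*(b) Batch size one and $\alpha=\bar\epsilon=1/(C_\star H^2L\sqrt K)$ give $\mathrm{Reg}(K)\le\mathrm{poly}(S,A,H,L)\,K^{3/4}$.*

*(c) Let $\epsilon$ and $1\le\mathcal N\le1/(2\epsilon)$ be constant, with $R\epsilon\ge C_\star S^2H^2L^3$, and take $\sigma$ and $n_k$ as in Theorem 2. For $K\ge R$,*

$$\frac{\mathrm{Reg}(K)}K\le \frac{CHR}K+\frac{C\,SA(HL)^{3/2}\sigma}{\sqrt{\mathcal N}}.$$

The corollary follows by substitution, with $w=R\epsilon$, $\bar\epsilon=\epsilon$ and $\alpha=\epsilon\mathcal N$ in (c). The theorems are proved in the Appendix.

**Remark 2.** Theorem 1 and Corollary 1(c) both apply to suitable common values of $\sigma$, $\mathcal N$ and $1/\epsilon$ that are polynomial in $H$. Changing only $R$ then reduces the time to solve the lock from $\exp(H^{1/4})$ to a polynomial. The order $\sqrt K$ in (a) is optimal even for bandits (Auer et al., 2002).

**Remark 3.** By (ii), the upper tercile of the recent samples is an upper confidence bound for $V^*$, simultaneously over time. This justifies the upper endpoint of an interval for $V^*$ read from one run of the chain. We make no claim about the lower endpoint.

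## 4 Conclusion

Isotropic noise on a single Q-table is enough for deep exploration when data are replayed for many relaxation times. When data are replayed only for a small fraction of one relaxation time, exploration can take superpolynomially long.

Our results concern tabular semi-gradient updates. They do not cover neural networks or the Kalman preconditioner of Shih & Liang (2024), and Theorem 1 assumes a constant step size and a large $\mathcal N$. The polynomial gap between the two conditions on $R\epsilon$ remains open, as does the best dependence on $S$, $A$ and $H$.

## A Appendix

### A.1 Notation and a Uniform Bound

In both theorems $\alpha=\epsilon_k\mathcal N_k$ is constant and $\epsilon_k\le\alpha\le1/2$. Let $\mathcal F_k$ be the history through the end of episode $k$, before the update. Let $m_k(x)$ count the visits to $x$ in $\mathcal B_k$, and let $\hat{\mathcal T}_k$ be the empirical Bellman operator of the buffer. Define the *gain*, *residual* and *model error* by

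$$\kappa_k=\alpha m_k/R_k,\qquad E_k=\theta_k-\mathcal T\theta_k,\qquad d_k=\kappa_k(\hat{\mathcal T}_k\theta_k-\mathcal T\theta_k).$$

Products and inequalities of vectors are entrywise, and $d_k(x)=0$ if $m_k(x)=0$. Then

$$\theta_{k+1}=(1-\epsilon_k)\theta_k-\kappa_kE_k+d_k+\eta_k,\qquad \eta_k=\sigma\sqrt{2\epsilon_k}\,\xi_k+\zeta_k, \tag{A1}$$

where $\zeta_k$ is the centered batch noise. A vector $\eta$ has *proxy* $v$ if $\mathbb Ee^{u^\top\eta}\le e^{v\|u\|_2^2/2}$ for all $u$. Put $B=C_0\sigma\sqrt{HL}$ for a large absolute constant $C_0$.

**Lemma A1.** *Suppose the rewards in layer $h$ are at most $\bar r_h$ in absolute value, with $\sum_h\bar r_h\le\sigma$. Suppose also that $\eta_k$ has proxy $3\sigma^2\epsilon_k$ given $\mathcal F_k$. With probability at least $1-\delta/8$, we have $\|\theta_k\|_\infty\le B$ for all $k\le K$.*

*Proof.* For $x$ in layer $h$, let $u_k(x)=\theta_k(x)-\sum_{h'\ge h}\bar r_{h'}$. The update puts nonnegative weights $1-\epsilon_k-\kappa_k$ and $\kappa_k$ on $\theta_k$ and $\hat{\mathcal T}_k\theta_k$. Hence

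$$u_{k+1}(x)\le(1-\epsilon_k)\max\Big\{0,\ u_k(x),\ \max_{x'\text{ in layer }h+1}u_k(x')\Big\}+\eta_k(x).$$

Set $\eta_0=\theta_1$ and unroll. Then $u_k(x)$ is at most the largest of the sums

$$\sum_{j=j_0}^{k-1}\eta_j(x_j)\prod_{j<l<k}(1-\epsilon_l),$$

where $j_0\ge0$ and the sequence $(x_j)$ has at most $H$ constant stretches. There are at most $e^{CHL}$ such sums, and each has proxy at most $3\sigma^2$. A union bound gives the upper estimate. The lower estimate follows in the same way with minima. ∎

In both applications $B\ge1$, so on this event $\|E_k\|_\infty\le3B$.

### A.2 Proof of Theorem 1

The reward at $s_H$ has no effect before $s_H$ is reached, so we replace it by 0. Dividing the table and the rewards by $\sigma$, we may take $\sigma=1$. The only nonzero reward is then $-\Delta$, for go at $s_1$, where $\Delta=1/(2\max\{1,\sigma\})$ in terms of the original $\sigma$. Here $d_k=\zeta_k=0$.

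Take $K=\lfloor\exp(H^{1/4})\rfloor$ and $\delta=1/100$, so that $B=O(H^{5/8})$. Put $\omega=R\epsilon+1/\mathcal N=\epsilon(R+1/\alpha)$. Let $b_k$ and $g_k$ be the stop and go values at $s_1$. Call an episode *open* if it plays go at $s_1$.

Let $\mathcal G$ be the event that $b_1\ge0$ and, for all $1\le i\le j\le K$,

$$\|\theta_j\|_\infty\le B,\qquad \Big\|\sum_{l=i}^{j-1}\eta_l\Big\|_\infty\le B\sqrt{\epsilon(j-i)}.$$

Lemma A1 and a Gaussian union bound give $\mathbb P(\mathcal G)\ge0.49$. With $W_j=\sum_{1\le l<j}(\eta_l-\epsilon\theta_l)$, on $\mathcal G$ we have

$$\theta_{j+1}-\theta_j=-\kappa_jE_j+W_{j+1}-W_j,\qquad \|W_j-W_i\|_\infty\le2B\sqrt{\epsilon(j-i)}\quad\text{if }\epsilon(j-i)\le1. \tag{A2}$$

The next two lemmas are deterministic. They hold up to any time through which the conditions defining $\mathcal G$ hold.

Call episode $k$ *$\lambda$-inflated* if $V_k-V^{\pi_k}\ge\lambda$.

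**Lemma A2.** *Let $\lambda\in(0,1)$ and $F(\lambda)=CH^7B^3/\lambda^3$. In any interval of at most $2/\epsilon$ episodes, the $\lambda$-inflated episodes are covered by $F(\lambda)$ intervals of length $R$ together with $F(\lambda)/\alpha$ further episodes. In particular, there are at most $F(\lambda)\omega/\epsilon$ of them.*

*Proof.* Put $\chi=\lambda/(8H^2)$. By (A2), the interval splits into at most $CB^2/\chi^2$ pieces, on each of which $W$ stays within $\chi$ of its initial value. Fix a piece. Run the noiseless recursion

$$\vartheta_{j+1}=\vartheta_j-\kappa_je_j,\qquad e_j=\vartheta_j-\mathcal T\vartheta_j,$$

from the same initial table and with the same gains.

Let $\tilde W$ be $W$ minus its initial value. The vector $Y=\theta-\vartheta-\tilde W$ starts at 0 and satisfies

$$Y_{j+1}=(1-\kappa_j)Y_j+\kappa_j(\mathcal T\theta_j-\mathcal T\vartheta_j-\tilde W_j).$$

So the bound on $|\theta-\vartheta|$ grows by at most $2\chi$ per layer. Thus $\|E_j-e_j\|_\infty\le4H\chi=\lambda/(2H)$.

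Write TV for total variation over the piece. Summing the inequality $|e_{j+1}|\le(1-\kappa_j)|e_j|+|\mathcal T\vartheta_{j+1}-\mathcal T\vartheta_j|$ gives

$$\mathrm{TV}(\vartheta(x))\le\sum_j\kappa_j(x)|e_j(x)|\le3B+\mathrm{TV}(\mathcal T\vartheta(x)).$$

A stop entry has a constant target. The target of a go entry varies by at most the sum of the variations of the next two entries. Backward induction therefore gives

$$\sum_j\kappa_j(x)|e_j(x)|\le6HB,\qquad \mathrm{TV}(e(x))\le12HB. \tag{A3}$$

By (2), an inflated episode $k$ visits some $x$ with $E_k(x)\ge\lambda/H$, and hence $e_k(x)\ge\lambda/(2H)$. Set aside the last $R$ episodes of the piece. There are two cases.

- If $e_j(x)\ge\lambda/(4H)$ throughout $[k,k+R)$, this stored visit contributes at least $\alpha\lambda/(4H)$ to the sum in (A3). For each $x$ there are at most $24H^2B/(\alpha\lambda)$ such episodes.
- Otherwise $e(x)$ varies by at least $\lambda/(4H)$ on $[k,k+R)$. Selecting disjoint intervals greedily covers these episodes by at most $48H^2B/\lambda$ intervals of length $R$.

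Sum over the $2H$ entries and over the pieces. ∎

Let $c_1\in(0,1)$ be a lower bound for the probability that a standard Brownian motion stays below $-1$ throughout $[t,3t]$, uniformly in $t\in[1,2]$. Define

$$F=F(\Delta/2),\qquad \sqrt u=\frac{c_1}{208BF},\qquad \beta=\frac{\sqrt u}{8B},\qquad y=\frac{\sqrt u}4.$$

Then $\beta\le\Delta/2$, and $1/\beta$ is polynomial in $H/\Delta$. For large $C_\star$, the hypothesis of the theorem gives

$$\epsilon\le\omega\le\frac{\beta^2}{32B^2F(\beta)}. \tag{A4}$$

**Lemma A3.** *We have $b_k\ge-\beta$ for all $k$. Consequently every open episode is $\Delta/2$-inflated.*

*Proof.* An open episode has value $-\Delta$, and $V_k\ge b_k$. So the second assertion holds for as long as the first does.

Suppose $k$ is the first time with $b_k<-\beta$. Let $i<k$ be the last time with $b_i\ge-\beta/2$. The TD term pulls $b$ toward 0, so the corresponding coordinate of $W_k-W_i$ is below $-\beta/2$. By (A2),

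$$k-i>t:=\lfloor\beta^2/(16B^2\epsilon)\rfloor.$$

Hence $-\beta\le b_j<-\beta/2$ on $[k-t,k)$, and

$$b_k\ge-\beta-\frac\beta2+\frac\beta2\sum_{j=k-t}^{k-1}\kappa_j(s_1,\mathrm{stop}).$$

By Lemma A2 and (A4), at least $t-R+1-F\omega/\epsilon\ge1/\alpha$ episodes in $[k-t,k-R]$ are not open. Each contributes at least $\alpha$ to the sum. Thus $b_k\ge-\beta$, a contradiction. ∎

Let $T$ be the least integer with $(1-\epsilon)^{-T}\ge B$. Then $1/\epsilon\le T\le C\epsilon^{-1}\log B$. Call $[i,i+T]$ a *reset* if none of $\mathcal B_i,\dots,\mathcal B_{i+T}$ contains an open episode.

**Lemma A4.** *Fix an interval in $(R,K]$ of length $J(\lfloor1/\epsilon\rfloor+T)$. The probability that $\mathcal G$ holds and the interval contains no reset is at most $e^{-cJ/B}$.*

*Proof.* Split the interval into $J$ trials. Each consists of a *period* of $\lfloor1/\epsilon\rfloor$ episodes followed by $T$ more. Condition on the history at the start of a trial. Call episode $j$ *deep* if $g_j\le-2y$ and $g_l<-\beta$ for all $l\in(j-R,j]$.

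*Step 1: deep episodes are frequent.* Put $\ell=\lfloor u/\epsilon\rfloor$. By (A4), $\ell\ge R$ and $u/2\le\epsilon\ell\le u$. The period contains at least $1/(4u)$ disjoint blocks $[i,i+3\ell)$.

Call a block *light* if the gains of $(s_1,\mathrm{go})$ sum to at most $\sqrt u/(24B)$ over it. Apply Lemmas A2 and A3 to the period and the preceding $R$ episodes. Each of the $F$ exceptional intervals affects at most two blocks. The other open episodes contribute total gain at most $F$. So at most $2F+24BF/\sqrt u$ blocks are not light, which is a fraction at most $c_1/2$.

In a light block, the TD term moves $g$ by at most $\sqrt u/8$ in total. Some episode within $F(\beta)\omega/\epsilon$ steps after $i$ is not $\beta$-inflated. At that episode $g<\beta$, because all policy values are nonpositive. By (A2) and (A4), $g_i\le2\beta+\sqrt u/8$.

Call a block *favorable* if

$$\sum_{l=i}^{j-1}\eta_l(s_1,\mathrm{go})\le-\sqrt u\qquad\text{for all }j\in[i+\ell,i+3\ell).$$

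This has probability at least $c_1$. In a light and favorable block, these $j$ satisfy

$$g_j\le2\beta+\sqrt u/4+3uB-\sqrt u\le-2y.$$

The last $\ell$ episodes of the block are then deep. Let $f$ be the conditional probability that the conditions of $\mathcal G$ have failed by the end of the period. Taking expectations,

$$\epsilon\,\mathbb E[\#\text{ deep episodes in the period}]\ge c_1/16-f. \tag{A5}$$

*Step 2: deep episodes produce resets.* Realize the noise of $(s_1,\mathrm{go})$ as Brownian increments, enlarging the filtration accordingly. From a deep episode $j$, define

$$Y_t=-g_j-\sum_{l=0}^{t-1}(1-\epsilon)^{-l-1}\eta_{j+l}(s_1,\mathrm{go}).$$

This is a Brownian motion observed at times $v_t$, where $v_t\ge2\epsilon t$ and $v_T\le8B^2$.

The *excursion* from $j$ covers those $j+t$, with $t\le T$, for which the motion has not hit $y$ by time $v_t$. It *succeeds* if it covers $j+T$. Start an excursion at the first deep episode of the period. After each failure, start another at the first deep episode of the period not yet covered. Every deep episode is covered, and at most one excursion succeeds.

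Put $x=-g_j-y\ge y\ge\epsilon$. By the reflection principle, $j+t$ is covered with probability $\mathbb P(|N(0,1)|<x/\sqrt{v_t})$. So an excursion covers on average at most $3\min\{1,x\}/\epsilon$ episodes of the period. It succeeds with probability at least $c\min\{1,x\}/B$. Summing over the excursions, which start at stopping times, gives

$$\epsilon\,\mathbb E[\#\text{ deep episodes in the period}]\le CB\,\mathbb P(\text{success}).$$

Together with (A5), this shows that with conditional probability at least $c/B$, an excursion succeeds or $\mathcal G$ has failed.

On $\mathcal G$, a successful excursion is a reset. Indeed, Lemma A3 shows that $\mathcal B_j$ contains no open episode. Inductively,

$$g_{j+t}=-(1-\epsilon)^tY_t<-y/(2B)=-\beta\le b_{j+t},$$

so none is added. Multiplying the failure probabilities over the trials proves the lemma. ∎

**Lemma A5.** *There is an absolute $c_2>0$ such that each of the following events has probability at most $e^{-cH}$:*

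- *for a fixed $i$: $\|\theta_i\|_\infty\le B$, the interval $[i,i+T]$ is a reset, and $s_H$ is visited during $[i,i+c_2H/\epsilon]$;*
- *$s_H$ is visited during the first $c_2H/\epsilon$ episodes.*

*Proof.* For $h\ge2$, let $\tau_h$ be the first $j\ge i$ such that $\mathcal B_j$ contains a visit to $s_h$. Let $\mathcal H_h$ be generated by $\mathcal F_i$ and all noise from step $i$ onward in layers $1,\dots,h-1$.

Before $\tau_h$, the entry $(s_{h-1},\mathrm{go})$ and all entries in layers $h,\dots,H$ have zero gain. The first $h-1$ layers therefore evolve autonomously until $\tau_h$, and $\tau_h$ is $\mathcal H_h$-measurable.

Work on the event $\{\|\theta_i\|_\infty\le B,\ \tau_2>i+T\}\in\mathcal H_2$. Condition on $\mathcal H_h$, with $\tau_h<\infty$. The two values at $s_h$ at time $\tau_h$ are independent Gaussians, with means in $[-1,1]$ and variances in $[1/2,2]$. So the following both hold with probability at least $c$:

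- at time $\tau_h$, the stop value is at least 0 and the go value is at most $-4$;
- for both entries, all partial sums of the next $\lfloor1/\epsilon\rfloor$ noise terms lie in $[-1/8,1/8]$.

Call gate $h$ *blocking* if this occurs, or if $\tau_h=\infty$. This event is in $\mathcal H_{h+1}$.

At a blocking gate with $\tau_h<\infty$, put $O_t=\sum_{l<t}(1-\epsilon)^{t-1-l}\eta_{\tau_h+l}$. Summation by parts gives $|O_t|\le1/4$ at both entries for $t\le1/\epsilon$. Until go is played there, its value is at most $-4(1-\epsilon)^t+1/4\le-3/4$. The stop value minus $O_t$ evolves by $z\mapsto(1-\epsilon-\kappa)z-\kappa O_t$, so the stop value stays at least $-1/2$. Hence $\tau_{h+1}>\tau_h+1/\epsilon$.

By Azuma's inequality, more than $c_2H$ of the gates $2,\dots,H-1$ are blocking, except with probability $e^{-cH}$. This proves the first claim.

For the second, let $\tau_h$ be the first visit to $s_h$, and treat the coordinates of $\theta_1$ as noise in their layers. The same Gaussian bounds then hold without a reset. ∎

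*Completion of the proof.* Take a union bound over starting times in Lemmas A4 and A5. The exceptional probability is at most

$$CK\big(e^{-cH}+e^{-cH/(B\log B)}\big)=o(1),$$

because $H/B\ge cH^{3/8}$. Work on $\mathcal G$ outside this exceptional event. Every $k\in(c_2H/\epsilon,K]$ is preceded by a reset starting within $c_2H/\epsilon$ episodes, so Lemma A5 excludes a visit to $s_H$ at time $k$. It also excludes a visit at any $k\le c_2H/\epsilon$. Finally, $0.49-o(1)\ge2/5$ for large $H$. ∎

### A.3 Proof of Theorem 2

We use seven concentration events, including that of Lemma A1. Each has failure probability at most $\delta/8$ after a union bound over entries and time intervals. We work on their intersection.

If $\|\theta_k\|_\infty\le B$, then $\|G(\theta_k,z)\|_2\le3B\sqrt H$. By Hoeffding's lemma, $\zeta_k$ has conditional proxy

$$9\alpha^2HB^2/n_k\le\sigma^2\epsilon_k/2500. \tag{A6}$$

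Modify the algorithm by setting $\zeta_k=0$ whenever $\|\theta_k\|_\infty>B$. Lemma A1 applies to the modified process, and on its event the two processes agree. It suffices to analyze the modified process.

The successive outcomes at an entry can be drawn in advance as an i.i.d. sequence. The buffer always contains a contiguous run of that sequence. Apply Hoeffding's inequality to every run, for the rewards and for each subset of next states. This gives

$$|d_k(x)|\le CB\,\kappa_k(x)\min\big\{1,\sqrt{SL/m_k(x)}\big\}. \tag{A7}$$

#### A.3.1 Replay controls the residuals

**Lemma A6.** *With $\Lambda=CHB\sqrt{w/\alpha}$, for all $k\le K$ and all $x$,*

$$m_k(x)|E_k(x)|\le\Lambda\sqrt{R_k}.$$

*Proof.* Put $\gamma_k=\min\{\alpha,\sqrt{\alpha w/R_k}\}$, so that $\epsilon_k\le\gamma_k^2/\alpha\le\gamma_k$. If $\gamma_{k+1}<\alpha$, then $1/R_{k+1}=\gamma_{k+1}^2/(\alpha w)$. Since $m_{k+1}\le m_k+1$ and $R_k\le R_{k+1}\le R_k+1$, it follows that

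$$\kappa_{k+1}\le\kappa_k+\gamma_k^2,\qquad \gamma_{k+1}\ge(1-\gamma_k/w)\gamma_k. \tag{A8}$$

The second inequality also holds if $\gamma_{k+1}=\alpha$.

We first subtract the rapid part of the noise. Let $O_1=0$ and $O_{k+1}=(1-\alpha)O_k+\eta_k$. By (A8), $\gamma_{k+1}^2\ge(1-\alpha/2)\gamma_k^2$. Induction then shows that $O_k$ has proxy $6\sigma^2\gamma_k^2/\alpha^2$. So we may assume $\alpha\|O_k\|_\infty\le B\gamma_k$ for all $k$.

Put $\vartheta_k=\theta_k-O_k$ and $e_k=\vartheta_k-\mathcal T\vartheta_k$. Then $\|e_k-E_k\|_\infty\le2\|O_k\|_\infty$ and $\|e_k\|_\infty\le5B$. By (A1),

$$\vartheta_{k+1}=\vartheta_k-\kappa_ke_k+f_k,\qquad f_k=d_k-\epsilon_k\theta_k+\alpha O_k-\kappa_k(E_k-e_k).$$

By (A7) and $w\ge SL$, we have $\|f_k\|_\infty\le C_1B\gamma_k$ for an absolute $C_1$.

Let $z_k=\kappa_k|e_k|$, $D=20(C_1+1)B$ and $D_h=(H-h+1)D$. We prove by induction on $k$ that

$$z_k(x)\le D_h\gamma_k\qquad\text{for all }x\text{ in layer }h.$$

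This is immediate whenever $\gamma_k=\alpha$, which includes $k=1$. Suppose $\gamma_{k+1}<\alpha$, and write $\kappa=\kappa_k(x)$.

If $\kappa<\gamma_k$, then (A8) gives $\kappa_{k+1}(x)\le4\gamma_{k+1}$. Hence $z_{k+1}(x)\le20B\gamma_{k+1}$.

Suppose instead that $\kappa\ge\gamma_k$. By the induction hypothesis, layer $h+1$ of $\vartheta$ moves by at most $(D_{h+1}+C_1B)\gamma_k$ in this step. Therefore

$$|e_{k+1}(x)|\le(1-\kappa)|e_k(x)|+(D_{h+1}+2C_1B)\gamma_k.$$

Using (A8) and $w\ge2H$,

$$\begin{aligned}z_{k+1}(x)&\le(1-\kappa)D_h\gamma_k+\kappa(D_h-D+2C_1B)\gamma_k+5B\gamma_k^2\\&\le D_h\gamma_k-\tfrac12D\gamma_k^2\ \le\ D_h\gamma_{k+1}.\end{aligned}$$

This completes the induction. Thus $\kappa_k|E_k|\le CHB\gamma_k$, and multiplying by $R_k/\alpha$ proves the lemma. ∎

We next pass from stored visits to expected visits. For adapted $X_j\in[0,b]$, with probability at least $1-p$,

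$$\sum_j\mathbb E[X_j\mid\text{past}]\le2\sum_jX_j+2b\log(1/p).$$

This follows from $e^{-x}\le1-x/2$ on $[0,1]$ and Markov's inequality. Let $I$ be any interval of at most $R$ episodes ending at $k$. Applying the inequality to visit indicators gives

$$\sum_{j\in I}\mu^{\pi_j}(x)\le2m_k(x)+CL. \tag{A9}$$

Apply it also to the sum of $|E_j(x)|$ along episode $j$, truncated at $3HB$. At the $i$th visit to $x$ within $I$, we have $m_j(x)\ge i$. Lemma A6 then gives $|E_j(x)|\le\Lambda\sqrt{R_k}/i$. Summing the harmonic series and using equality in (2),

$$\sum_{j\in I}|V_j-V^{\pi_j}|\le CSAL\Lambda\sqrt{R_k}\le C\Xi\sqrt{R_k}. \tag{A10}$$

#### A.3.2 Optimism despite feedback

**Lemma A7.** *For every $k\in[2w/\bar\epsilon,K]$, at least one third of the episodes $j\in I_k$ satisfy $V_j\ge V^*$.*

*Proof.* Fix a deterministic optimal policy $\pi^*$, and identify each state $s$ with the entry $(s,\pi^*(s))$. Restrict all vectors to these $S$ entries. Let $P$ be the substochastic transition matrix of $\pi^*$.

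Put $X_j(s)=\theta_j(s,\pi^*(s))-V^*(s)$. Then $V_j-V^*\ge X_j(s_1)$ and $\mathcal T\theta_j\ge V^*(\cdot)+PX_j$. By (A1),

$$X_{j+1}\ge M_jX_j-\epsilon_jH\mathbf 1+d_j+\eta_j,\qquad M_j=(1-\epsilon_j)I-\mathrm{diag}(\kappa_j)(I-P). \tag{A11}$$

The matrix $M_j$ is nonnegative, with row sums at most $1-\epsilon_j$.

For $j\in I_k$ we have $\epsilon_j=w/R_j\in[\epsilon_k,2\epsilon_k]$ and $\epsilon_j\ge1/K$. Set

$$\ell=\lceil C_2L/\epsilon_k\rceil,\qquad \nu=\frac{c_3}{HL\sqrt S},$$

with $C_2$ large and $c_3$ small. The constant $C_\star$ is chosen after these.

Consider a block $[i,i+\ell)$ with $i,i+\ell\in I_k$. Write $\epsilon=\epsilon_i$, $M=M_i$ and $q=\kappa_i+\epsilon\mathbf 1$. The choice of $w$ ensures $|\epsilon_j-\epsilon|\le\nu\epsilon/2$ on the block. Call the block *calm* if $|\kappa_j-\kappa_i|\le\nu q$ throughout it. Since $\mathrm{diag}(q)(I-P)=I-M-\epsilon P$, on a calm block every vector $y$ satisfies

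$$|(M_j-M)y|\le\nu\big(|(I-M)y|+2\epsilon\|y\|_\infty\mathbf 1\big). \tag{A12}$$

Define the frozen process by $Z_i=0$ and $Z_{j+1}=MZ_j+\eta_j$. Its coefficients are $\mathcal F_i$-measurable. All probability estimates below concern $Z$, and we never condition on calmness.

The matrix $M$ is the kernel of a killed Markov chain. This chain stays at $s$ for a geometric time of mean $1/q(s)$, and then moves to the next layer or dies.

*Step 1: residuals of the frozen process.* Each $Z_j(s)$ has conditional proxy at most $3\sigma^2$. Put $u_t=\mathbf e_s^\top(I-M)M^t$. Then $\|u_t\|_1\le2q(s)$. Also, $\|u_t\|_1$ is at most twice the probability that the chain started at $s$ moves or dies at step $t+1$. Hence $\sum_t\|u_t\|_1\le2H$, and so $\sum_t\|u_t\|_2^2\le4Hq(s)$.

It follows that $((I-M)Z_j)(s)$ has conditional proxy at most $12\sigma^2H\epsilon q(s)$. We may thus assume, for all blocks, that

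$$\|Z_j\|_\infty\le C\sigma\sqrt L,\qquad |(I-M)Z_j|\le C\sigma\sqrt{HL}\,\sqrt{\epsilon q}. \tag{A13}$$

*Step 2: comparison on a calm block.* On such a block, (A7) gives $|d_j|\le CB\sqrt{SL/w}\sqrt{\epsilon q}$. By (A11)–(A13), the difference $U_j=X_j-Z_j$ satisfies

$$U_{j+1}\ge M_jU_j-\Gamma\sqrt{\epsilon q},\qquad \Gamma=C\big(\nu\sigma\sqrt{HL}+H+B\sqrt{SL/w}\big).$$

Let $\psi=(I-M)^{-1}\sqrt{\epsilon q}$. The identity $q\psi=\sqrt{\epsilon q}+\kappa_iP\psi$ gives $0\le\psi\le H$ by backward induction. So (A12) implies $(I-M_j)\psi\ge\frac12\sqrt{\epsilon q}$.

Starting from $U_i\ge-2B\mathbf 1$, induction now gives

$$U_j\ge-2\Gamma\psi-2B\prod_{l=i}^{j-1}(1-\epsilon_l)\mathbf 1.$$

In particular,

$$X_{i+\ell}(s_1)\ge Z_{i+\ell}(s_1)-2\Gamma\psi(s_1)-2Be^{-\epsilon\ell/2}. \tag{A14}$$

*Step 3: the noise dominates the errors.* Start the killed chain at $s_1$. Let $\tau$ be its lifetime, and put $p_t=\mathbb P(\tau>t)=\|\mathbf e_{s_1}^\top M^t\|_1$. Given $\mathcal F_i$, the injected noise contributes to $Z_{i+\ell}(s_1)$ a centered Gaussian of variance

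$$v^2=2\sigma^2\sum_{t<\ell}\epsilon_{i+\ell-1-t}\|\mathbf e_{s_1}^\top M^t\|_2^2\ \ge\ \frac{\sigma^2\epsilon}S\sum_{t<\ell}p_t^2.$$

The term $t=0$ also gives $v\ge\sigma/\sqrt K$.

Let $\tau_s$ be the holding time at a visited state $s$. It has mean $1/q(s)$ and second moment at most $2/q(s)^2$. Hölder's inequality gives $\mathbb E\sqrt{\tau_s}\ge(2q(s))^{-1/2}$. Since at most $H$ states are visited,

$$\psi(s_1)=\sqrt\epsilon\;\mathbb E\!\!\sum_{s\text{ visited}}\!\!q(s)^{-1/2}\le\sqrt{2\epsilon H}\;\mathbb E\sqrt\tau\le\sqrt{2\epsilon H}\sum_{t\ge0}\frac{p_t}{\sqrt{t+1}}.$$

The terms with $t\ge\ell$ sum to at most $e^{-\epsilon\ell}/\epsilon\le1=p_0$. Cauchy–Schwarz on the remaining terms yields

$$\psi(s_1)\le C\sqrt{SHL}\;v/\sigma.$$

Therefore

$$\frac{2\Gamma\psi(s_1)}v\le C\left(c_3+\frac{\sqrt{SH^3L}}\sigma+\sqrt{\frac{S^2H^2L^3}w}\right)\le\frac1{20}.$$

The last term of (A14) is also at most $v/20$ for large $C_2$.

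Call the block *favorable* if $Z_{i+\ell}(s_1)\ge v/10$. A calm and favorable block has $V_{i+\ell}\ge V^*$. The Gaussian contribution exceeds $v/5$ with probability at least $0.42$. By (A6), the batch contribution is centered with variance at most $v^2/5000$. It is therefore below $-v/10$ with probability at most $0.02$. Hence a block is favorable with probability at least $0.4$ given $\mathcal F_i$.

*Step 4: most blocks are calm.* On $I_k$, put

$$q_j(s)=\kappa_j(s)+\epsilon_j=\frac{w+\alpha m_j(s)}{R_j}.$$

Split $m_j(s)$ into the stored visits from before $I_k$ and the visits within $I_k$. The first count is nonincreasing in $j$ and the second is nondecreasing. Each contributes at most $\log(1+K)$ to the total variation of $\log q_j(s)$. The denominator contributes at most $\log2$. The variation summed over all states is thus at most $CSL$.

A block is calm if each $\log q_j(s)$ varies by at most $\nu/4$ on it. So any family of disjoint blocks has at most $CSL/\nu$ members that are not calm.

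Group the blocks by the residue of $i$ modulo $\ell$. Each group consists of at least $cw/L$ consecutive disjoint blocks. By the choice of $w$, at most $2\%$ of them are not calm. By Azuma's inequality, at least $38\%$ are favorable, except with probability $e^{-cw/L}$. This allows a union bound over all groups and all $k$.

Every episode of $I_k$ except the first $\ell$ is the endpoint $i+\ell$ of a block. Thus at least $0.36(|I_k|-\ell)\ge|I_k|/3$ episodes satisfy $V_j\ge V^*$. ∎

#### A.3.3 The buffer retains a good policy

Fix $k\in[2w/\bar\epsilon,K]$, and let $J=\{j\in I_k:V_j\ge V^*\}$. Lemma A7 gives $|J|\ge R_k/6$. By (A10), the policies played at these times are nearly optimal on average:

$$\sum_{j\in J}(V^*-V^{\pi_j})\le\sum_{j\in I_k}|V_j-V^{\pi_j}|\le C\Xi\sqrt{R_k}.$$

Their episodes are still in $\mathcal B_k$. Apply (2) to the current table $\theta_k$ and each $\pi_j$, and then use (A9) and Lemma A6:

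$$\sum_{j\in J}(V^{\pi_j}-V_k)\le\sum_x\big(2m_k(x)+CL\big)|E_k(x)|\le C\Xi\sqrt{R_k}.$$

Adding the two inequalities and dividing by $|J|$ gives $V^*-V_k\le C\Xi/\sqrt{R_k}$. Together with Lemma A7, this proves (ii).

For (i), both $V^*-V^{\pi_k}$ and $|V_k-V^*|$ are at most

$$(V^*-V_k)_++|V_k-V^{\pi_k}|.$$

For $k<2w/\bar\epsilon$, we use instead that both are at most $2H+|V_k-V^{\pi_k}|$. Split $[1,K]$ into intervals of length at most $R$ and apply (A10) to obtain

$$\sum_{k\le K}|V_k-V^{\pi_k}|\le C\Xi\big(\sqrt K+K/\sqrt R\big).$$

Finally, sum the bound in (ii), using $\sum_{k\le K}R_k^{-1/2}\le2\sqrt K+K/\sqrt R$. This proves (i). ∎
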